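\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dev}{\operatorname{Dev}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A square-root law for cooperative crowd navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that treats pedestrians as moving obstacles tends to freeze, and cooperative planners rest on the belief that negotiating free space prevents this. We determine how much negotiation can gain. Consider a crowd of fixed density in a square of side $n$, with random starts and goals. Measure the burden on an agent by the total distance it moves relative to its constant-velocity trajectory. A robot that avoids the crowd on its own bears a burden of order at least $n$, even with perfect prediction. If all agents cooperate and the density is below an explicit threshold, the optimal average burden is $\Theta(\sqrt n)$. The upper bound assigns the agents to straight lanes that run in all directions and never conflict. The lower bound holds for every planner. With bounded speeds, a polynomial-time algorithm achieves $O(\sqrt n\log^{1/4}n)$ for all agents simultaneously. This also gives stretch $1+o(1)$ for labeled discs at positive density. Lastly, we show that the game behind Bayesian Recursive Nash Equilibrium has an equilibrium whose mean velocity error is small for small nominal noise, however heavily collisions are penalized.
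\end{abstract}

\section{Introduction}

A robot in a crowd can predict where people will go and then plan around them. When there are many people, this approach leads to long waits and large evasive maneuvers. \citet{TK10} named this the \emph{freezing robot problem}. They argued that better prediction cannot solve it and that the robot must count on people to make room. This argument underlies much of the later work on crowd navigation.

\citet{Sun24} give cooperation a game-theoretic form. Each agent has a nominal distribution over trajectories, which for a pedestrian is centered on constant-velocity motion. The agent trades the risk of collision against departure from that distribution. Their algorithm, Bayesian Recursive Nash Equilibrium (BRNE), searches for a mixed strategy equilibrium of this game, and they prove that it reduces the expected risk. Their analysis leaves the motivating question open: in a large crowd, how far must agents depart from their nominal motion to be safe, and how much of this does cooperation save?

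A natural guess is that cooperation saves a constant factor. An agent who crosses a crowd of width $n$ is on a collision course with about $n$ others. Sharing each sidestep, as in reciprocal collision avoidance \citep{ORCA}, halves its size but leaves about $n$ sidesteps. Ordinary lanes remove encounters between two opposing streams, but they do not apply when people walk in all directions.

In this work, we show that the guess is wrong and find the correct order. Take $\rho n^2$ discs of diameter $d$ with random starts and goals in a square of side $n$. The \emph{deviation} of an agent is the time integral of the error between its velocity and its nominal velocity. The following statements hold with high probability.
\begin{itemize}
\item A robot that avoids the nominal trajectories of the others has deviation $\Omega(n)$, at every density (Theorem~\ref{thm:alone}).
\item If $\rho d^2<1/48$, the least average deviation of a collision-free plan is $\Theta(\sqrt n)$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). The cost per avoided collision therefore tends to zero.
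\item If $\rho d^2>1/\pi$, the least average deviation is $\Omega(n)$, so some bound on the density is necessary (Theorem~\ref{thm:jam}).
\item If $\rho d^2<1/48$, the BRNE game with Brownian bridge nominal strategies has an equilibrium whose mean trajectories have average deviation $o(n)$ as the nominal noise tends to zero. The bound does not depend on the risk function (Theorem~\ref{thm:game}).
\end{itemize}

The square root has a short explanation. A straight motion is a point of $\R^4$, given by its start and its goal. An arithmetic lattice supplies on the order of $n^2$ mutually collision-free straight motions, spread evenly over a cube of side $n$ in $\R^4$. Their spacing is of order $\sqrt n$. Conversely, at unit resolution there are only $e^{O(n^2)}$ collision-free families of straight motions. These are too few for a random crowd to lie much closer than $\sqrt n$ to any of them.

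Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:lanes} defines the model and the lane assignment algorithm. Section~\ref{sec:law} gives the square-root law and the two linear lower bounds, and Section~\ref{sec:game} treats the mixed strategy game. Section~\ref{sec:conclusion} lists limitations. The longer proofs are in the appendix.

\section{Related work}\label{sec:related}

\subsection{Freezing and cooperative navigation}

\citet{Trautman15} showed experimentally that modeling cooperation improves navigation in dense crowds. BRNE replaces their joint model by a game between independent agents. On the theoretical side, \citet{KF12} proved that there is a critical speed for one vehicle flying through a random field of static obstacles.

\subsubsection*{Limitations of existing guarantees}
The guarantee of \citet{Sun24} bounds the total departure from the nominal strategies by the risk of the nominal strategies. That quantity grows with both the number of encounters and the penalty for a collision, so it does not exclude freezing. We know of no earlier theorem that separates cooperative planning from prediction-then-planning by more than a constant factor in a random crowd.

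\subsection{Multi-robot motion planning}

\citet{Sharma07} determined the order of the time needed to route many vehicles between random points without conflict. The \emph{stretch} of a plan is its duration, at unit speed, divided by the largest start-to-goal distance. \citet{Demaine19} achieved constant stretch for labeled robots on a grid and for well-separated discs. We use their theorem as a subroutine. For random instances on a square grid with axis-parallel moves, \citet{GY22} came within a factor $1.5+o(1)$ of the optimal duration, at higher densities than ours.

\subsubsection*{Limitations of constant-stretch planning}
Constant stretch allows every agent a deviation of order $n$, which is the order of a complete stop. These results therefore give an upper bound of $O(n)$ for our problem. We reduce it to the optimal order.

\subsection{Lanes and non-colliding straight motions}

Spontaneous lanes in two-stream flows are analyzed by \citet{Bacik23}. \citet{Bacik25} find that such lanes disappear once walking directions are sufficiently spread out. In geometry, discs that move at constant velocities without colliding correspond to disjoint cylinders in space-time. Packings of pairwise nonparallel cylinders with positive density were constructed by \citet{Kuperberg90}, \citet{IL18} and \citet{Eliyahu23}. \citet{BSW26} study the formulation with moving discs. In these works the velocities are chosen freely. In navigation, the starts and goals are prescribed, and the question is how well they can be approximated.

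Several of our tools come from elsewhere. The lattice in Section~\ref{sec:lanes} is the classical one attached to the norm form of a quaternion division algebra. Its nonvanishing determinant is the property used for space-time codes by \citet{BR03}. Lattices of positions and velocities appear in the work of \citet{Kallenberg77} on line processes. Our assignment is a dyadic matching in the tradition of \citet{AKT84}, and the factor $\log^{1/4}n$ is familiar from minimax matching in four dimensions \citep{SY91}. Our counting argument adapts the method of \citet{KW82}.

\section{Lane assignment for crowd navigation}\label{sec:lanes}

\subsection{Notations and definitions}

Fix a density $\rho\in(0,1]$ and a body diameter $d\in(0,1/\sqrt2)$. The integer $n$ is assumed large in terms of $\rho$ and $d$. The letters $c,C$ denote positive constants that depend only on $\rho$ and $d$ and may change from line to line. ``With high probability'' means with probability tending to $1$ as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm and $x\times y=x^{(1)}y^{(2)}-x^{(2)}y^{(1)}$ for $x,y\in\R^2$.

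\begin{definition}[Random crowd]
The \emph{sites} are the points of $\{1,\dots,n\}^2$. There are $N=\lfloor\rho n^2\rfloor$ agents, and agent $1$ is the robot. The starts $a_1,\dots,a_N$ are drawn uniformly from the sites without replacement. The goals $b_1,\dots,b_N$ are drawn in the same way, independently of the starts. The \emph{nominal velocity} and \emph{nominal trajectory} of agent $i$ are
\[
v_i=(b_i-a_i)/n,\qquad m_i(t)=a_i+tv_i,\quad t\in[0,n].
\]
\end{definition}

\begin{definition}[Plan]
Two trajectories \emph{collide} if their distance is less than $d$ at some time. A \emph{plan} consists of absolutely continuous trajectories $s_i:[0,n]\to\R^2$ with $s_i(0)=a_i$ and $s_i(n)=b_i$. It is \emph{collision-free} if no two of them collide.
\end{definition}

\begin{definition}[Deviation]
The deviation of agent $i$ along a trajectory $s$, and the optimal average deviation, are
\[
\Dev_i(s)=\int_0^n|\dot s(t)-v_i|\,dt,\qquad
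\OPT=\inf\frac1N\sum_{i=1}^N\Dev_i(s_i).
\]
The infimum is over collision-free plans.
\end{definition}

\begin{remark}
The deviation is the distance traveled as seen from the nominal trajectory. It counts sidestepping, waiting and catching up. It bounds both the excess path length and the largest distance from the nominal position. Freezing for time $t$ costs $|v_i|t$.
\end{remark}

\subsection{Lanes in all directions}

Identify $\R^2$ with $\mathbb C$, let $\omega=e^{2\pi\mathrm i/3}$, and define
\[
\Lambda=\big\{\big(z+\sqrt2\,w,\ \mathrm i(z-\sqrt2\,w)\big):z,w\in\Z[\omega]\big\}\subset\R^2\times\R^2 .
\]

\begin{lemma}\label{lem:lattice}
The set $\Lambda$ is a lattice of covolume $6$ with a fundamental parallelepiped of diameter less than $7$. Every nonzero $(\alpha,\beta)\in\Lambda$ satisfies $|\alpha\times\beta|\ge1$.
\end{lemma}
\begin{proof}
The lattice $\Z[\omega]^2$ has covolume $3/4$. The defining map has complex determinant $-2\sqrt2\,\mathrm i$, so it multiplies volumes by $8$. The images of $(1,0),(\omega,0),(0,1),(0,\omega)$ have total length $2\sqrt2+4<7$. Next,
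\[
\alpha\times\beta=\operatorname{Im}(\bar\alpha\beta)=|z|^2-2|w|^2\in\Z .
\]
For integers $p,q$, the number $|p+q\omega|^2=p^2-pq+q^2$ is odd unless $p$ and $q$ are both even. Hence the exponent of $2$ in $|z|^2$ is even for every nonzero $z\in\Z[\omega]$. So $|z|^2=2|w|^2$ forces $z=w=0$.
\end{proof}

Put $h=\sqrt2\,d<1$ and $\kappa=2hn$. A family of points is \emph{separated} if any two differ by at least $h$ in some coordinate. The starts are separated, and so are the goals.

\begin{definition}[Lane]
A lane is a point $(\alpha,\beta)$ of $\sqrt\kappa\,\Lambda$ in $(0,n]^2\times(0,n]^2$. We call $\alpha$ its \emph{entry} and $\beta$ its \emph{exit}. Its position at phase $u\in[0,1]$ is $(1-u)\alpha+u\beta$.
\end{definition}

\begin{lemma}\label{lem:lanes}
The lanes have the following properties.
\begin{enumerate}
\item[(i)] The entries are separated, and so are the exits.
\item[(ii)] At any common phase, distinct lanes are at distance at least $d$.
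\item[(iii)] If $A,B\subset(0,n]^2$ are axis-parallel squares of side $\ell>14\sqrt\kappa$, then the number of lanes in $A\times B$ is at least
\[
L(\ell)=\frac{(\ell-14\sqrt\kappa)^4}{48\,d^2n^2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(x,y)$ be the difference of two distinct lanes. Then $|x\times y|\ge\kappa$ and $|x|_\infty,|y|_\infty\le n$. Part (i) follows from $|x\times y|\le2|x|_\infty|y|_\infty$.

For (ii), we have $((1-u)x+uy)\times(y-x)=x\times y$ and $|y-x|\le2\sqrt2\,n$. Therefore $|(1-u)x+uy|\ge\kappa/(2\sqrt2\,n)=d$.

For (iii), tile $\R^4$ by the lattice translates of the scaled parallelepiped. Each tile has volume $6\kappa^2=48d^2n^2$. Consider the cube of side $\ell-14\sqrt\kappa$ concentric with $A\times B$. At least $L(\ell)$ tiles meet it, and the lattice point of each such tile lies in $A\times B$.
\end{proof}

\subsection{Entering and leaving the lanes}

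A \emph{step} on a square grid lets each agent stay put or move to an adjacent vertex. No two agents may end at the same vertex, and no two may exchange vertices. We use the following result.

\begin{quote}
\textbf{Grid routing} (\citealp{Demaine19}, Theorems 3 and 4 of the arXiv version). Take two placements of labeled agents at distinct vertices of an $n_1\times n_2$ grid, with $n_1\ge3$ and $n_1\ge n_2\ge2$. Suppose each agent's two vertices are at grid distance at most $k$. Then $O(k)$ steps transform the first placement into the second. The implied constant is absolute, and the steps can be computed in polynomial time.
\end{quote}

\begin{lemma}\label{lem:board}
Let $(x_i)$ and $(x_i')$ be finite separated families, and let $|x_i-x_i'|_\infty\le\delta_i$. There is a constant $C_0$, depending only on $d$, such that each of the following is achieved by some piecewise linear, collision-free motion from $(x_i)$ to $(x_i')$:
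\begin{enumerate}
\item[(i)] speeds at most $1$ and duration $C_0(1+\max_i\delta_i)$;
\item[(ii)] total path length at most $C_0\sum_i(1+\delta_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Round every coordinate down to a multiple of $h$. If two coordinates differ by at least $h$, then so do their rounded values, with the same sign. Simultaneous linear motion to the rounded points thus keeps a family separated. It remains to move between two placements on $h\Z^2$.

Execute each step by linear interpolation. In grid units, the relative position of two agents traverses a segment between nonzero integer points. This segment is either axis-parallel or the diagonal of a unit square. It avoids the origin because exchanges are forbidden. Its distance from the origin is therefore at least $1/\sqrt2$, and the agents stay at distance at least $h/\sqrt2=d$. Grid routing, with time $h$ per step and waiting at the end, now gives (i).

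For (ii), apply grid routing to a $3\times2$ block. It exchanges the contents of two adjacent vertices, occupied or not, using $O(1)$ individual moves, and it restores all other vertices. The contents of two vertices at grid distance $k$ can be exchanged by $2k-1$ such operations. Draw an arrow from each agent's initial vertex to its final vertex. The arrows form disjoint paths and cycles. For a component $y_0\to y_1\to\dots\to y_r$, possibly closed by $y_r\to y_0$, exchange the contents of $(y_{r-1},y_r)$, then $(y_{r-2},y_{r-1})$, and so on down to $(y_0,y_1)$. This delivers every agent of the component. The number of moves is at most a constant times the total length of its arrows.
\end{proof}

\subsection{The lane assignment algorithm}

Assume $\rho d^2<1/48$. Let $K$ be the constant chosen in the proof of Lemma~\ref{lem:match}. Choose the integer $J$ so that $\ell_0=2^{-J}n\in[K\sqrt n,2K\sqrt n)$. The \emph{cells of level $j$} are the half-open squares of side $\ell_j=2^j\ell_0$ that tile $(0,n]^2$. If agent $i$ receives the lane $(\alpha_i,\beta_i)$, its \emph{offset} is
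\[
\delta_i=\max\{|\alpha_i-a_i|_\infty,\ |\beta_i-b_i|_\infty\}.
\]

\begin{algorithm}[ht]
\caption{Lane assignment}\label{alg}
\begin{algorithmic}[1]
\For{$j=0,\dots,J$ and each ordered pair $(A,B)$ of cells of level $j$}
\While{$A\times B$ contains an unused lane and the pair $(a_i,b_i)$ of an unassigned agent}
\State assign that lane to agent $i$ and call it $(\alpha_i,\beta_i)$
\EndWhile
\EndFor
\State $\tau\gets C_0(1+\max_i\delta_i)$
\State during $[0,\tau]$, move from $(a_i)$ to $(\alpha_i)$ \Comment{Lemma~\ref{lem:board}(i)}
\State during $[\tau,n-\tau]$, move each agent from $\alpha_i$ to $\beta_i$ at constant velocity
\State during $[n-\tau,n]$, move from $(\beta_i)$ to $(b_i)$ \Comment{Lemma~\ref{lem:board}(i)}
\end{algorithmic}
\end{algorithm}

There are $O(n^2)$ lanes, so Algorithm~\ref{alg} uses polynomially many arithmetic operations. From now on we write
\[
\ell_*=\sqrt n\,(\log n)^{1/4}.
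\]

\begin{lemma}\label{lem:match}
If $\rho d^2<1/48$, then with high probability every agent receives a lane, and
\[
\max_i\delta_i\le C\ell_*,\qquad \frac1N\sum_i\delta_i\le C\sqrt n .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:match}.
\end{proof}

\section{The cost of crowd navigation}\label{sec:law}

\subsection{The square-root law}

\begin{theorem}\label{thm:main}
Let $\rho d^2<1/48$. With high probability, both of the following hold.
\begin{enumerate}
\item[(a)] $c\sqrt n\le\OPT\le C\sqrt n$.
\item[(b)] Algorithm~\ref{alg} returns a piecewise linear, collision-free plan with speeds at most $2$, in which every agent satisfies
\[
\Dev_i(s_i)\le C\ell_*\qquad\text{and}\qquad\int_0^n|\dot s_i-v_i|^2\,dt\le C\ell_* .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:match}. The three stages of the algorithm are collision-free by Lemmas~\ref{lem:lanes} and~\ref{lem:board}. Since $|v_i|\le\sqrt2$, for any $\tau\le n/4$ the velocity in the middle stage satisfies
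\begin{equation}\label{eq:cruise}
\Big|\frac{\beta_i-\alpha_i}{n-2\tau}-v_i\Big|
=\frac{|(\beta_i-b_i)-(\alpha_i-a_i)+2\tau v_i|}{n-2\tau}
\le\frac{6(\delta_i+\tau)}{n}.
\end{equation}
In the algorithm, $\tau\le C\ell_*$. The velocity error is thus at most $C\ell_*/n$ in the middle stage. It is at most $1+\sqrt2$ during the remaining time $2\tau$. This proves (b).

For the upper bound in (a), keep the assignment but take $\tau=1$. In the first and last stages use the motions of Lemma~\ref{lem:board}(ii), rescaled to unit duration. The deviation of an agent in these stages is at most its path length there plus $2\sqrt2$. Together with \eqref{eq:cruise}, this gives $\sum_i\Dev_i(s_i)\le C\sum_i(1+\delta_i)\le CN\sqrt n$. The lower bound in (a) follows from the next theorem.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $\rho$ and $d$, the following holds with probability at least $1-e^{-n^2}$. In every collision-free plan, more than half of the agents have deviation greater than $c\sqrt n$.
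\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} allows centralized planning, unlimited computation and unlimited speed. The plan used for the upper bound in (a) enters and leaves the lanes at high speed. Under a speed limit of $2$, our upper and lower bounds differ by the factor $(\log n)^{1/4}$.
\end{remark}

\begin{remark}
At time $n/2$, the nominal density at the center of the square is about $4\rho$. The threshold thus corresponds to a peak density of $1/(12d^2)$. For a body diameter of half a meter, this is one person per three square meters.
\end{remark}

\begin{corollary}
Let $\rho d^2<1/48$. With high probability, the agents can reach their goals without collision, at speeds at most $1$, in time $\max_i|b_i-a_i|+C\ell_*$, with agent $i$ traveling at most $|b_i-a_i|+C\ell_*$. In particular, the stretch is $1+O(n^{-1/2}\log^{1/4}n)$.
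\end{corollary}
\begin{proof}
Give the middle stage of Algorithm~\ref{alg} the duration $\max_i|\beta_i-\alpha_i|$, and use $|\beta_i-\alpha_i|\le|b_i-a_i|+2\sqrt2\,\delta_i$. For the stretch, note that $\max_i|b_i-a_i|\ge n/2$ with high probability.
\end{proof}

\subsection{Two ways to freeze}

In prediction-then-planning, the robot takes the other trajectories as given. The next theorem assumes that the constant-velocity prediction is exact and lets the robot move arbitrarily fast.

\begin{theorem}\label{thm:alone}
Let $\rho$ and $d$ be arbitrary, and condition on any values of $a_1,b_1$ in $[n/4,3n/4]^2$. With probability at least $1-e^{-cn}$, every absolutely continuous trajectory $s$ that starts at $a_1$ and collides with none of $m_2,\dots,m_N$ satisfies $\Dev_1(s)\ge cn$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:alone}.
\end{proof}

By Theorem~\ref{thm:main}(b), cooperation reduces the robot's burden from order $n$ to $O(\ell_*)$, and the same bound holds for every pedestrian. At high density, cooperation cannot achieve this.

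\begin{theorem}\label{thm:jam}
If $\rho d^2>1/\pi$, then $\OPT\ge cn$ with high probability.
\end{theorem}
\begin{proof}
Choose $\varepsilon\in(0,1/2)$ with $\pi\rho d^2(1-\varepsilon)^2>(1+\varepsilon)^2$. Let $X$ count the agents for which $m_i(n/2)$ lies in the central square of side $2\varepsilon n$. The average of two independent uniform variables on $[0,1]$ is within $\varepsilon$ of $1/2$ with probability $4\varepsilon(1-\varepsilon)$. Hence $\E X=(16\varepsilon^2(1-\varepsilon)^2\rho+o(1))n^2$. The data of any two agents are within $O(n^{-2})$ of independent in total variation, so $\operatorname{Var}X=O(n^2)$. Thus $X=\E X+o(n^2)$ with high probability.

Among these $X$ agents, consider those with deviation at most $\varepsilon^2n$. At time $n/2$, their bodies are disjoint open discs in a square of side $2\varepsilon(1+\varepsilon)n+d$. Comparing areas shows that there are at most $(16\varepsilon^2(1+\varepsilon)^2/(\pi d^2)+o(1))n^2$ of them. So at least $cn^2$ agents have deviation greater than $\varepsilon^2n$.
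\end{proof}

\section{Mixed strategy Nash equilibrium without freezing}\label{sec:game}

\subsection{Preliminaries on the game}

We use the game of \citet{Sun24}. The strategy space is $\mathcal S=C([0,n],\R^2)$ with the uniform norm. A mixed strategy is a probability measure on $\mathcal S$.

\begin{definition}[Nominal mixed strategy]
Given a noise level $\sigma>0$, the nominal strategy $p_i'$ is the law of $m_i+\sigma\xi$, where $\xi$ is a standard planar Brownian bridge on $[0,n]$. It is a Gaussian process with constant-velocity mean, pinned at the start and the goal.
\end{definition}

\begin{definition}[Collision risk]
A risk function is a bounded, symmetric, lower semicontinuous function $r:\mathcal S^2\to[0,\infty)$ that vanishes on pairs that do not collide. Any positive multiple of the indicator of a collision is an example.
\end{definition}

Write $D$ for the Kullback--Leibler divergence. Agent $i$ minimizes $J_i$, and the game has the potential $F$, where
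\[
J_i(p)=\sum_{j\ne i}\E_{p_i,p_j}[r]+D(p_i\Vert p_i'),\qquad
F(p)=\sum_{i<j}\E_{p_i,p_j}[r]+\sum_iD(p_i\Vert p_i').
\]
A profile $p$ is a \emph{Nash equilibrium} if each $p_i$ minimizes $J_i$ over all mixed strategies when the other strategies are held fixed.

\subsection{An efficient equilibrium}

\begin{theorem}\label{thm:game}
Let $\rho d^2<1/48$. With high probability, for every $\sigma>0$ and every risk function $r$, the game has a Nash equilibrium $p^*$ with
\begin{equation}\label{eq:F}
F(p^*)\le CN\big(\sigma^2n+\ell_*/\sigma^2\big).
\end{equation}
Its mean trajectories $\bar s_i(t)=\E_{p_i^*}[s(t)]$ satisfy
\begin{equation}\label{eq:mean}
\frac1N\sum_i\Dev_i(\bar s_i)\le C\big(\sigma^2n+\sqrt{n\ell_*}\big).
\end{equation}
The constant $C$ does not depend on $\sigma$ or $r$. If $r\ge r_0>0$ on colliding pairs, then independent samples from $p_1^*,\dots,p_N^*$ contain no collision with probability at least $1-F(p^*)/r_0$.
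\end{theorem}
\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

\begin{remark}
Raising $r_0$ makes the whole crowd as safe as desired and leaves \eqref{eq:mean} unchanged. For fixed $\sigma$, the average velocity error of the mean trajectories is at most $C\sigma^2+o(1)$. In Theorem~\ref{thm:alone}, the velocity error stays above a constant even with no noise. For $\sigma^2=\sqrt{\ell_*/n}$, the bound \eqref{eq:mean} is $O(n^{3/4}\log^{1/8}n)$, although the nominal position at time $n/2$ has standard deviation at least $n^{3/8}/2$.
\end{remark}

\begin{remark}
The proof constructs an explicit profile that satisfies \eqref{eq:F}. A BRNE update is a best response and so cannot increase $F$. If BRNE is started from this profile, every iterate satisfies \eqref{eq:F}, \eqref{eq:mean} and the collision bound.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Cooperation changes the order of the cost of crowd navigation. In a random crowd below a fixed density, a robot that plans around the others bears a burden proportional to the width of the crowd. Agents that cooperate bear only its square root, and no planner does better. The saving comes from one adjustment near the start and one near the goal. In between, every agent walks straight.

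The results have several limitations. They are asymptotic, and the constants are not optimized. Lane assignment requires a shared convention and knowledge of all goals, and we do not claim that pedestrians find such lanes. Theorem~\ref{thm:game} gives one good equilibrium. It does not show that BRNE reaches it from the nominal strategies, and its safety statement concerns sampled trajectories rather than their means. The construction also needs nominal velocities that fill a two-dimensional region, so it does not cover crowds in which everyone has exactly the same speed.

The order of $\OPT$ for $1/48\le\rho d^2\le1/\pi$ remains open. So does the question of whether agents who see only their neighbors can achieve deviation $o(n)$.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:match}}\label{app:match}

Since $48\rho d^2<1$, we can choose $K\ge40$ such that
\[
\lambda=48\rho d^2\Big(\frac{K+1}{K-20}\Big)^4<1 .
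\]
Then choose $u>0$ with $\log(1+u)>\lambda u$.

Let $A,B$ be cells of side $\ell=\ell_j\ge K\sqrt n$, and let $X$ count the agents with $(a_i,b_i)\in A\times B$. Each cell contains at most $(\ell+1)^2$ sites. Under sampling without replacement, any $k$ specified agents are all counted with probability at most $((\ell+1)^4/n^4)^k$. Expanding $(1+u)^X$ over subsets of agents gives
\[
\E(1+u)^X\le\exp\big(u\rho(\ell+1)^4/n^2\big)\le e^{u\lambda L(\ell)} .
\]
The last step uses $14\sqrt\kappa\le20\sqrt n$, which also gives $L(\ell_j)\ge c16^j$. Since $y_+\log(1+u)\le(1+u)^y$ for real $y$, we obtain
\begin{equation}\label{eq:overflow}
\E\,(X-L(\ell_j))_+\le Ce^{-c16^j}.
\end{equation}

Let $Y_j$ be the number of agents unassigned after level $j$. The cells are nested, so every assignment made up to level $j$ joins an agent and a lane in the same product of level-$j$ cells. Therefore
\[
Y_j=\sum_{A,B}\big(\#\{i:(a_i,b_i)\in A\times B\}-\#\{\text{lanes in }A\times B\}\big)_+ .
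\]
There are at most $n^2$ terms. Lemma~\ref{lem:lanes}(iii) and \eqref{eq:overflow} give $\E Y_j\le Cn^2e^{-c_116^j}$ for a constant $c_1>0$. Let $k$ be the least index with $c_116^k\ge3\log n$. Then $\ell_k\le C\ell_*$, so $k\le J$. Also $Y_k=0$ with probability $1-O(1/n)$. An agent assigned at level $j$ has offset at most $\ell_j$, so this proves the bound on the maximum.

For the average, view the starts and goals as the first $N$ entries of two independent uniform orderings of the sites. A transposition in either ordering affects at most two agents and changes $Y_j$ by at most $2$. The martingale that reveals the $2N$ entries one at a time therefore has increments at most $2$. By the Azuma--Hoeffding inequality, $Y_j\le\E Y_j+n^{3/2}$ with probability at least $1-e^{-n/16}$. Hence, with high probability,
\[
\sum_i\delta_i\le N\ell_0+\sum_{j<k}\ell_{j+1}Y_j
\le N\ell_0+Cn^2\ell_0\sum_{j\ge0}2^je^{-c_116^j}+2n^{3/2}\ell_k\le CN\sqrt n .\qquad\qed
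\]

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first count collision-free families of straight motions. For an integer $R\ge1$, let $V_R$ be the set of pairs $(p,q)$ of integer points in $[-R,R]^2$. The position of $(p,q)$ at phase $u\in[0,1]$ is $(1-u)p+uq$. Join two distinct elements by an edge if their positions are at distance at most $1$ at some common phase. Put $Q=16R^2$.

\begin{lemma}\label{lem:degree}
If $U\subset V_R$ and $k=|U|/Q\ge324$, then some element of $U$ has at least $k^{3/2}/72$ neighbors in $U$.
\end{lemma}
\begin{proof}
Let $w(x,x')$ be the measure of the set of phases at which $x$ and $x'$ are at distance at most $1$. Partition $[-R,R]^2$ into $Q$ squares of side $1/2$. By the Cauchy--Schwarz inequality, at each phase at least $|U|^2/Q-|U|$ ordered pairs of distinct elements of $U$ share a square. Integrating over the phase, we find $x=(p,q)\in U$ with
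\[
\sum_{x'\in U\setminus\{x\}}w(x,x')\ge k-1 .
\]

Describe $x'=(p',q')$ by the integer vectors $f=p'-p$ and $g=(q'-q)-f$. Its position relative to $x$ is $f+ug$. For fixed $g$ and $u$, at most $9$ values of $f$ satisfy $|f+ug|\le1$. So all the elements with a given $g$ together contribute at most $9$ to the sum.

Put $G=\sqrt k/18\ge1$. At most $9G^2$ vectors $g$ have $|g|\le G$, and they contribute at most $81G^2=k/4$. The remaining elements contribute at least $k/2$ in total. Each of them has $w(x,x')\le2/|g|\le2/G$. Hence at least $kG/4=k^{3/2}/72$ of them are neighbors of $x$.
\end{proof}

\begin{lemma}\label{lem:count}
The graph on $V_R$ has at most $e^{1620Q}$ independent sets.
\end{lemma}
\begin{proof}
Put $m_0=324Q$ and
\[
\Phi(m)=\int_0^m\min\{1,(m_0/x)^{5/4}\}\,dx .
\]
The function $\Phi$ is concave and bounded by $5m_0=1620Q$. Let $I(U)$ be the number of independent subsets of $U$. We prove $I(U)\le e^{\Phi(m)}$ by induction on $m=|U|$. For $m\le m_0$, this follows from $I(U)\le2^m$.

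For $m>m_0$, put $y=(m/m_0)^{1/4}$ and $\lambda=\Phi'(m)=y^{-5}$. Lemma~\ref{lem:degree} gives an element of degree $\Delta\ge81y^6$ in $U$. Then $\lambda\Delta\ge81y\ge5\log y$, so $e^{-\lambda\Delta}\le\lambda$. An independent set either omits this element, or contains it and omits its neighbors. By induction and concavity,
\[
I(U)\le e^{\Phi(m-1)}+e^{\Phi(m-1-\Delta)}
\le e^{\Phi(m)}e^{-\lambda}\big(1+e^{-\lambda\Delta}\big)
\le e^{\Phi(m)}e^{-\lambda}(1+\lambda)\le e^{\Phi(m)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\varepsilon\in(0,1)$ be a small constant, and put $S=\varepsilon\sqrt n\ge1$ and $\eta=d/6$. Suppose that in some collision-free plan at least $N/2$ agents have deviation at most $S$. For each of them, $e_i=s_i-m_i$ starts at $0$ and has total variation at most $S$.

\emph{Step 1: a window of nearly straight motion.}
Divide $[0,n]$ into $W=\lceil2S/\eta\rceil$ equal windows. For each of these agents, the variation of $e_i$ exceeds $\eta$ in at most $W/2$ windows. So there are a window $[t_0,t_1]$ and $M=\lceil N/4\rceil$ of these agents whose variation in that window is at most $\eta$.

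For these $M$ agents, let $y_i(t)=m_i(t)+e_i(t_0)$. This straight motion is within $\eta$ of $s_i$ throughout the window. Choose $p_i,q_i\in\Z^2$ with
\[
|\eta p_i-y_i(t_0)|\le\eta,\qquad|\eta q_i-y_i(t_1)|\le\eta .
\]
Then $(p_i,q_i)\in V_R$ for $R=\lceil2n/\eta\rceil+1$. The linear motion from $\eta p_i$ to $\eta q_i$ stays within $2\eta$ of $s_i$. Any two of these motions therefore stay at distance at least $d-4\eta=2\eta$. Thus the pairs $(p_i,q_i)$ form an independent set of size $M$ in $V_R$.

\emph{Step 2: recovering the starts and goals.}
We have $b_i-a_i=W(y_i(t_1)-y_i(t_0))$. It follows that
\[
|b_i-a_i-W\eta(q_i-p_i)|\le2\eta W\le5S,\qquad|m_i(t_0)-\eta p_i|\le S+\eta\le2S .
\]
Moreover,
\[
a_i=m_i(t_0)-\frac{t_0}{n}(b_i-a_i),\qquad b_i=m_i(t_0)+\Big(1-\frac{t_0}{n}\Big)(b_i-a_i).
\]
So each of $a_i,b_i$ is within $7S$ of a point determined by the window and by $(p_i,q_i)$. This leaves at most $(15S)^4$ possibilities for $(a_i,b_i)$. By Lemma~\ref{lem:count}, the unordered set of these $M$ start--goal pairs belongs to a deterministic list of at most
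\[
We^{C_1n^2}(15S)^{4M}
\]
sets, where $C_1$ depends only on $d$.

\emph{Step 3: union bound.}
Write $(x)_M=x(x-1)\cdots(x-M+1)$. A given set of $M$ start--goal pairs occurs in the random crowd with probability at most
\[
\frac{(N)_M}{((n^2)_M)^2}\le\frac1{(n^2)_M}\le\Big(\frac e{n^2}\Big)^M .
\]
Here we used $(x)_M\ge(x!)^{M/x}\ge(x/e)^M$. A plan of the supposed kind therefore exists with probability at most
\[
We^{C_1n^2}\big(15^4e\,\varepsilon^4\big)^M .
\]
Since $M\ge\rho n^2/5$ and $W\le C\sqrt n$, this is at most $e^{-n^2}$ when $\varepsilon$ is small enough in terms of $\rho$ and $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alone}}\label{app:alone}

Put $\eta=d/8$, $\theta=d/12$ and $\gamma=\theta^3/1280$. Let $0<\varepsilon\le\theta/240$ be a constant to be chosen. We encode trajectories with $\Dev_1(s)\le\varepsilon n$ by a small number of sequences. We then show that each sequence is very likely to be obstructed.

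\emph{Step 1: encoding.}
Let $e=s-m_1$ and $z_0=0$. For $t=1,\dots,n$, set $z_t=z_{t-1}$ if $|e(t)-z_{t-1}|\le2\eta$. Otherwise, reset $z_t$ to a nearest point of $\eta\Z^2$ to $e(t)$. Then $y_t=m_1(t)+z_t$ satisfies
\begin{equation}\label{eq:near}
|y_t-s(t)|\le d/4\qquad(t=0,\dots,n).
\end{equation}
Let $t'<t$ be consecutive reset times, counting $0$ as one. Then $|e(t)-e(t')|>\eta$, and so $|z_t-z_{t'}|\le|e(t)-e(t')|+2\eta\le3|e(t)-e(t')|$. Consequently,
\begin{equation}\label{eq:var}
\sum_{t=1}^n|z_t-z_{t-1}|\le3\varepsilon n .
\end{equation}
The increments of $z/\eta$ form a vector in $\Z^{2n}$ of $\ell^1$-norm at most $q=\lfloor34\varepsilon n/d\rfloor$. The number of possible sequences is thus at most $2^q\binom{2n+q}{q}\le e^{\chi(\varepsilon)n}$, where $\chi(\varepsilon)\to0$ as $\varepsilon\to0$.

Fix one such sequence. Call a pair of sites $(a,b)$ \emph{blocking} if $a+(t/n)(b-a)$ is within $d/6$ of $y_t$ at some integer time $t$. By \eqref{eq:near}, a nominal trajectory with a blocking pair collides with every $s$ that has this encoding.

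\emph{Step 2: blocking pairs at one time.}
Let $t\in[\theta n,2\theta n]$ be an integer and put $u=t/n$, so that $u\le d/6<1/8$. Define $g_t(a)$ by $(1-u)a+ug_t(a)=y_t$. Equivalently,
\begin{equation}\label{eq:g}
a-a_1=\frac{z_t-u\,(g_t(a)-b_1)}{1-u}.
\end{equation}
Consider the points $a$ for which
\[
g_t(a)\in[7n/8,15n/16]\times[n/4,3n/4].
\]
They form an axis-parallel rectangle with sides at least $\theta n/16$ and $\theta n/2$. By \eqref{eq:var} and \eqref{eq:g}, this rectangle is within $\ell^\infty$-distance $4\varepsilon n+n/7<n/4-1$ of $a_1$. Its integer points are therefore sites, and there are at least $\theta^2n^2/64$ of them.

For each of these sites $a$, let $b$ be a nearest site to $g_t(a)$. Then $|(1-u)a+ub-y_t|\le u\le d/6$, so $(a,b)$ is blocking. We say that this pair is \emph{generated at time $t$}. The map $g_t$ expands distances by the factor $(1-u)/u\ge7$. Hence the pairs generated at one time have distinct starts and distinct goals.

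The first coordinate of $g_t(a)-b_1$ is at least $n/8$. By \eqref{eq:g}, the first coordinate of $a-a_1$ is then at most $4\varepsilon n$. So the velocity $v=(b-a)/n$ satisfies
\begin{equation}\label{eq:rel}
(v-v_1)^{(1)}\ge\frac18-\frac1n-4\varepsilon\ge\frac1{10}.
\end{equation}

\emph{Step 3: many times give different pairs.}
Put $\psi_t=t/10-z_t^{(1)}$. If the same pair is generated at times $t<t'$, then $(t'-t)(v-v_1)$ is within $d/3$ of $z_{t'}-z_t$. By \eqref{eq:rel}, this implies
\begin{equation}\label{eq:psi}
\psi_{t'}-\psi_t\le d/3<1 .
\end{equation}
Let $t_1=\lceil\theta n\rceil$. Let $t_{j+1}$ be the first integer in $(t_j,2\theta n]$ at which $\psi\ge\psi_{t_j}+1$, and suppose that this process ends at $t_k$. Then
\[
\psi_{t_{j+1}}-\psi_{t_j}\le1.1+|z_{t_{j+1}}-z_{t_{j+1}-1}|,\qquad\psi_{\lfloor2\theta n\rfloor}<\psi_{t_k}+1 .
\]
Summing and using \eqref{eq:var} twice gives
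\[
\frac{\theta n-2}{10}-3\varepsilon n\le\psi_{\lfloor2\theta n\rfloor}-\psi_{t_1}\le1.1k+3\varepsilon n .
\]
Hence $k\ge\theta n/20$. By \eqref{eq:psi}, the pairs generated at $t_1,\dots,t_k$ are all different. We have found at least $\gamma n^3$ blocking pairs. Each site is the start of at most $n$ of them and the goal of at most $n$ of them.

\emph{Step 4: union bound.}
Let $M=\lfloor\min\{\rho,\gamma\}n^2/4\rfloor$, and reveal agents $2,\dots,M+1$ in order. Before each is revealed, at most $M$ starts and $M$ goals have been used. These exclude at most $2Mn\le\gamma n^3/2$ of the pairs just found. The next agent therefore has a blocking pair with conditional probability at least $\gamma/(2n)$. The probability that no agent has a blocking pair is at most
\[
e^{-\gamma M/(2n)}\le e^{-c_2n},
\]
where $c_2>0$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $\chi(\varepsilon)\le c_2/2$, and sum over the sequences. With probability at least $1-e^{-c_2n/2}$, every trajectory from $a_1$ with deviation at most $\varepsilon n$ has a collision. \qed

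\subsection{Proof of Theorem~\ref{thm:game}}\label{app:game}

\emph{Step 1: a profile with no risk.}
Choose $d'\in(d,1/\sqrt2)$ with $\rho d'^2<1/48$, and put $\eta=(d'-d)/2$. With high probability, Theorem~\ref{thm:main}(b) gives a plan $(s_i)$ for the diameter $d'$. This event does not involve $\sigma$ or $r$. Put $e_i=s_i-m_i$.

Let $\mathcal E$ be the event $\sup_t|\sigma\xi(t)|\le\eta$. Let $q_i$ be the law of $s_i+\sigma\xi$ conditioned on $\mathcal E$. Samples from $q_i$ and $q_j$ stay at distance at least $d'-2\eta=d$, so $\E_{q_i,q_j}[r]=0$.

The function $e_i$ is piecewise linear and vanishes at $0$ and $n$. By the Cameron--Martin formula, on $\mathcal E$,
\[
\log\frac{dq_i}{dp_i'}(s_i+\sigma\xi)
=\frac1\sigma\int_0^n\dot e_i\cdot d\xi+\frac1{2\sigma^2}\int_0^n|\dot e_i|^2\,dt-\log\mathbb P(\mathcal E).
\]
The first term is odd in $\xi$ and $\mathcal E$ is symmetric, so that term has conditional mean zero. The second term is at most $C\ell_*/\sigma^2$.

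For the third term, let $\zeta$ be a one-dimensional Brownian bridge on $[0,1]$. Kolmogorov's formula states that
\[
\mathbb P\big(\sup|\zeta|\le x\big)=\frac{\sqrt{2\pi}}{x}\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(8x^2)} .
\]
The first summand gives the lower bound $e^{-\pi^2/(8x^2)}$ for $x\le1$. By monotonicity, the probability is at least $e^{-\pi^2(1+x^{-2})/8}$ for all $x>0$. Apply this to both coordinates of $\xi$, with $x=\eta/(\sigma\sqrt{2n})$. We obtain $-\log\mathbb P(\mathcal E)\le C(1+\sigma^2n)$. Since $1\le\sigma^2n+\ell_*/\sigma^2$, the profile $q$ satisfies \eqref{eq:F}.

\emph{Step 2: an equilibrium.}
The space $\mathcal S$ is Polish. So $D(\cdot\Vert p_i')$ is weakly lower semicontinuous and has weakly compact sublevel sets. The risk terms are nonnegative and weakly lower semicontinuous. Hence $F$ has a minimizer $p^*$, and $F(p^*)\le F(q)$. By the symmetry of $r$, the difference $F-J_i$ does not depend on $p_i$. As in any potential game \citep{MS96}, the minimizer is a Nash equilibrium. This proves \eqref{eq:F}.

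If $r\ge r_0$ on colliding pairs, the expected number of colliding pairs is at most $F(p^*)/r_0$. This gives the collision bound.

\emph{Step 3: the mean trajectories.}
Finite divergence from the Gaussian measure $p_i'$ implies that $s(t)$ is integrable under $p_i^*$. Put $\bar e=\bar s_i-m_i$. Fix a partition $0=t_0<\dots<t_k=n$, and write $\Delta_j$ for the increment over $[t_{j-1},t_j]$. Define
\[
H=\sum_j\frac{|\Delta_j\bar e|^2}{t_j-t_{j-1}},\qquad
f(s)=\frac1{\sigma^2}\sum_j\frac{\Delta_j\bar e\cdot\Delta_j(s-m_i)}{t_j-t_{j-1}} .
\]
Under $p_i^*$, the mean of $f$ is $H/\sigma^2$. Under $p_i'$, it is a centered Gaussian variable with variance at most $H/\sigma^2$. The Donsker--Varadhan inequality gives
\[
D(p_i^*\Vert p_i')\ge\E_{p_i^*}[f]-\log\E_{p_i'}[e^f]\ge\frac{H}{2\sigma^2}.
\]
This holds for every partition. Therefore $\bar e$ is absolutely continuous, and $\int_0^n|\dot{\bar e}|^2\,dt\le2\sigma^2D(p_i^*\Vert p_i')$. The Cauchy--Schwarz inequality over time and over agents yields
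\[
\frac1N\sum_i\Dev_i(\bar s_i)\le\Big(\frac{2\sigma^2n\,F(p^*)}{N}\Big)^{1/2}\le C\big(\sigma^2n+\sqrt{n\ell_*}\big),
\]
which is \eqref{eq:mean}. \qed

\end{document}
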